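\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\nm}[1]{\left\lVert #1\right\rVert}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\T}{\mathcal{T}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\re}{Re}

\title{Proximal Gradient Methods with Fractional Momentum:\\
Optimal Rates under Variable Preconditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much acceleration survives when the preconditioner of a first-order method
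changes at every application. We consider convex composite problems whose smooth part is
$L$-smooth in the norm of an unknown matrix $P$. Each application uses a new matrix $P_k$, about
which it is known only that $(1-\eta)P^{-1}\preceq P_k^{-1}\preceq(1+\eta)P^{-1}$ for a given
$\eta\in[0,1)$. Let $\alpha=\frac2\pi\arcsin\eta$. We propose a proximal gradient method with
fractional momentum that has error $O(LR^2/N^{2-\alpha})$ after $N$ iterations from distance $R$.
Under strong convexity with condition number $\kappa$, its restarted form needs
$O(\kappa^{1/(2-\alpha)}\log(1/\varepsilon))$ iterations. The constants depend only on $\eta$.
We prove that both bounds are optimal among deterministic methods in high dimension, already for
unconstrained quadratics. Hence every fixed $\eta<1$ permits a polynomial improvement over
gradient descent, and the $\sqrt\kappa$ rate is attainable exactly when $\eta=O(1/\log\kappa)$.
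For unconstrained strongly convex quadratics we also find the optimal asymptotic convergence
factor exactly, in terms of a conformal map. Finally, we show that flexible conjugate gradients,
with any amount of memory, can need $\Omega(\eta^2\kappa\log(1/\varepsilon))$ iterations.
\end{abstract}

\section{Introduction}\label{sec1}

Many models in imaging, statistics and constrained optimization take the form
\begin{equation}\label{main}
  \min_{x\in\R^n}F(x)=f(x)+g(Ax),
\end{equation}
with $f$ smooth and convex, $g$ closed and convex, and $A$ a linear operator. When such a problem
is ill-conditioned, two remedies are standard. A preconditioner $P$ lowers the condition number
to the value $\kappa$ measured in the norm of $P$. Momentum then lowers the iteration count from
order $\kappa$ to order $\sqrt\kappa$ \cite{BT,HS,N}.

The second remedy is analyzed for one fixed preconditioner, whereas in practice the preconditioner
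often varies. It may be rebuilt at every iteration, or applied through an inner iteration that is
stopped early. Usually all that is known is a two-sided bound, which after rescaling $P$ reads
\begin{equation}\label{adm}
  (1-\eta)P^{-1}\preceq P_k^{-1}\preceq(1+\eta)P^{-1},\qquad 0\le\eta<1 .
\end{equation}
A recent example is the method of Chen and Yang \cite{CY} for \eqref{main}. It combines a proximal
gradient direction in a variable metric $P_k$ with a conjugate momentum direction, following the
subspace principle of Yuan and Stoer \cite{YS}. Its preconditioners are subject only to
$c_3I\preceq P_k\preceq c_4I$, which is \eqref{adm} with $\eta=(c_4-c_3)/(c_4+c_3)$. The linear
rate proved there shows no gain from momentum, and the authors ask whether their ideas can be
combined with acceleration.

The same difficulty has a long history for linear systems. Golub and Overton \cite{GO} studied the
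Chebyshev iteration with inexact preconditioning. Flexible conjugate gradient methods were
developed and analyzed by Axelsson and Vassilevski \cite{AV}, Golub and Ye \cite{GY} and Notay
\cite{No}. Knyazev and Lashuk \cite{KL} proved that these methods can be as slow as steepest
descent if nothing is known beyond a common bound on the condition numbers of the preconditioned
matrices. In our notation their setting is $\kappa=1$, where all the ill-conditioning comes from
the variation itself. It leaves open the case of a large $\kappa$ and a moderate $\eta$.

In nonlinear optimization, accelerated variable metric methods require the metrics to change
monotonically or by summable amounts \cite{BPR,GS}. Relative errors in the gradient have been
studied by frequency-domain methods \cite{G,LRP}, and the memory that exact subspace methods need
in a fixed metric has been studied in \cite{KDG}. To our knowledge, for a fixed $\eta>0$ no method
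was known to need $o(\kappa)$ iterations under \eqref{adm} alone, and no bound excluded
$O(\sqrt\kappa)$. This leads to the following question.
\begin{center}\it
What is the best rate that momentum can achieve with a variable preconditioner?
\end{center}

We answer it in the model where $P$ is unknown and each $P_k$ can be applied once. Put
\begin{equation}\label{alpha}
  \alpha:=\frac2\pi\arcsin\eta\in[0,1).
\end{equation}
Our results are the following.
\begin{itemize}
\item We give an explicit method for \eqref{main} with error $O(LR^2/N^{2-\alpha})$ after $N$
iterations, where $R$ is the initial distance to a solution (Theorem~\ref{upper}). Under strong
convexity, restarting gives $O(\kappa^{1/(2-\alpha)}\log(1/\varepsilon))$ iterations. An iteration
uses one gradient, one proximal step and one further application of a preconditioner, and
$O(\log^2N)$ stored vectors suffice. The constants depend only on $\eta$. For instance, if the
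preconditioners range over a factor of three, then $\eta=1/2$ and the complexity is
$O(\kappa^{3/5}\log(1/\varepsilon))$.

\item We prove matching lower bounds for all deterministic methods in high dimension
(Theorem~\ref{lower}). The classical bound holds with $\sqrt\kappa$ replaced by
$\kappa^{1/(2-\alpha)}$. In particular, full acceleration is possible if and only if
$\eta=O(1/\log\kappa)$.

\item For strongly convex quadratics with $g=0$, that is, for positive definite linear systems, we
determine the optimal asymptotic convergence factor for all $\kappa$ and $\eta$
(Theorem~\ref{exact}). It equals the Chebyshev factor for $\eta=0$ and the steepest descent factor
for $\kappa=1$.

\item We show that the subspace principle does not reach these rates. Flexible conjugate gradients
with any amount of memory, and the method of \cite{CY}, can need
$\Omega(\eta^2\kappa\log(1/\varepsilon))$ iterations on a quadratic (Theorem~\ref{fcg}).
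\end{itemize}

Several ingredients are borrowed. Trading the order of an integrator against a phase margin is
Bode's idea \cite{Bo}. The weights in our hard instance are the standard examples in the
Helson--Szeg\H{o} theory of the angle between past and future \cite{HSz}. The coupling of a gradient
step with an aggregated step comes from \cite{AO,N}, and the resisting oracle from \cite{NY}. The
iteration in Section~\ref{sec51} is a classical semi-iterative method \cite{ENV}, which we analyze
by a small-gain argument \cite{Z}.

Section~\ref{sec2} fixes the oracle model. The method is constructed and analyzed in
Section~\ref{sec3}, and the lower bounds are proved in Section~\ref{sec4}. Section~\ref{sec5}
treats quadratic problems, and Section~\ref{sec6} lists what remains open.

\section{Preliminaries}\label{sec2}

For a positive definite matrix $H$ we write $\nm{x}_H=\ip{x}{Hx}^{1/2}$. For a function $\phi$ on
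the unit circle we write $\int\phi=\frac1{2\pi}\int_0^{2\pi}\phi(e^{i\theta})\,d\theta$. Complex
powers are principal values, and $\nm{\cdot}$ also denotes the Hermitian norm on $\mathbb C^n$.

\begin{assumption}\label{a1}
The function $g\circ A$ is proper, closed and convex, and $F$ has a minimizer $x^*$ with value
$F^*$. The function $f$ is convex and differentiable, and for some positive definite matrix $P$,
\[
  f(y)\le f(x)+\ip{\nabla f(x)}{y-x}+\frac L2\nm{y-x}_P^2\qquad\text{for all }x,y\in\R^n .
\]
\end{assumption}

In the strongly convex case we assume in addition that
\begin{equation}\label{qg}
  F(x)-F^*\ge\frac\mu2\nm{x-x^*}_P^2\qquad\text{for all }x,
\end{equation}
and we put $\kappa=L/\mu$. Condition \eqref{qg} holds if $f$ is $\mu$-strongly convex in
$\nm{\cdot}_P$.

A symmetric matrix $P_k$ is \emph{admissible} if it satisfies \eqref{adm}. A method knows $L$,
$\eta$ and, where relevant, $\mu$, but it does not know $P$. It can make three kinds of calls.
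\begin{enumerate}
\item A \emph{gradient call} at $x$ returns $f(x)$ and $\nabla f(x)$.
\item A \emph{preconditioner call} at $w$ returns $P_k^{-1}w$.
\item A \emph{proximal call} at $(y,w,t)$, with $t>0$, returns
\begin{equation}\label{prox}
  x^+=\operatorname*{arg\,min}_x\Big\{\ip{w}{x-y}+g(Ax)+\frac1{2t}\nm{x-y}_{P_k}^2\Big\}
  \quad\text{and}\quad r=\frac1tP_k(y-x^+).
\end{equation}
\end{enumerate}
Every call of the last two kinds uses its own admissible matrix, which may depend on the whole
history and on the current query. When \eqref{prox} is solved through its dual, as in \cite{CY},
the residual $r$ is the sum of $w$ and $A^\top$ times the dual solution. For $g=0$ a proximal call
is equivalent to a preconditioner call.

\begin{remark}
If one admissible matrix can be stored and reused, it may be taken as the reference matrix. This
gives $\eta=0$ and multiplies $\kappa$ by at most $(1+\eta)/(1-\eta)$. Our model describes
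preconditioners that cannot be reproduced, and methods that do not reuse them.
\end{remark}

The model includes inexact solves with a fixed matrix, by the following lemma. A similar
observation appears in \cite{KL}.

\begin{lemma}\label{house}
There is an admissible $P_k$ with $v=P_k^{-1}w$ if and only if
$\nm{v-P^{-1}w}_P\le\eta\nm{w}_{P^{-1}}$.
\end{lemma}
\begin{proof}
Replacing $v$ by $P^{1/2}v$ and $w$ by $P^{-1/2}w$, we may assume that $P=I$. Necessity is clear.
For sufficiency let $e=v-w$, and take $P_k=I$ if $e=0$. Otherwise $w\ne0$. Let $S$ be a Householder
reflection, or the identity, that maps $w/\nm w$ to $e/\nm e$. Then
$P_k^{-1}=I+(\nm e/\nm w)S$ has the required properties.
\end{proof}

Our methods combine points only with points and gradients only with gradients, so they are
invariant under this change of variables. In the proofs of upper bounds we therefore take $P=I$.

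\begin{lemma}\label{descent}
Let Assumption~\ref{a1} hold with $P=I$, and let $(x^+,r)$ be the answer to a proximal call at
$(y,\nabla f(y),1/L)$. Then for all $x$,
\[
  F(x^+)\le F(x)+\ip{r}{y-x}-\frac{1-\eta^2}{2L}\nm r^2 .
\]
\end{lemma}
\begin{proof}
Optimality in \eqref{prox} gives $r-\nabla f(y)\in\partial(g\circ A)(x^+)$. Together with the
smoothness and convexity of $f$, this yields
\[
  F(x^+)\le F(x)+\ip{r}{x^+-x}+\frac L2\nm{x^+-y}^2
  =F(x)+\ip{r}{y-x}+\frac{\nm{r+L(x^+-y)}^2-\nm r^2}{2L}.
\]
Finally, $\nm{r+L(x^+-y)}=\nm{r-P_k^{-1}r}\le\eta\nm r$.
\end{proof}

\section{Proximal gradient method with fractional momentum}\label{sec3}

\subsection{Selection of the momentum}

We first explain the choice. An admissible preconditioner can turn a vector through the angle
$\arcsin\eta$. Accelerated methods use a running sum of gradients, whose transfer function
$(1-z)^{-1}$ has phase close to $\pm\pi/2$ at low frequencies and so tolerates no rotation. A sum
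of fractional order $1-\alpha$ has phase at most $\pi/2-\arcsin\eta$, which leaves exactly the
margin that is needed. We split this sum into two equal halves and apply the preconditioner between
them. The error is then comparable with the useful term at every frequency.

Fix a number of iterations $N\ge1$ and define
\begin{equation}\label{filter}
  \beta=\frac{1-\alpha}2,\qquad\rho=1-\frac1N,\qquad
  \Phi(z)=(1-\rho z)^{-\beta}=\sum_{j\ge0}c_jz^j .
\end{equation}
Thus $\cos(\pi\beta)=\eta$, $c_0=1$ and $c_j=\rho\,c_{j-1}(j-1+\beta)/j$. The next lemma is the
main estimate of the paper.

\begin{lemma}\label{key}
Let $q_0,\dots,q_{N-1}\in\R^n$. For $0\le k<N$ put $w_k=\sum_{j=0}^kc_{k-j}q_j$, let $u_k$ be any
vector with $\nm{u_k-w_k}\le\eta\nm{w_k}$, and put $m_k=\rho\sum_{j=0}^{k-1}c_{k-1-j}u_j$. Then
\begin{equation}\label{keyineq}
  \sum_{k=0}^{N-1}\ip{q_k}{m_k}\ge
  \frac{1-\eta}{3N^\alpha}\Big\|\sum_{k=0}^{N-1}q_k\Big\|^2-2\sum_{k=0}^{N-1}\nm{q_k}^2 .
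\end{equation}
\end{lemma}
\begin{proof}
\emph{Step 1: passing to the unit circle.} Put $q_k=0$ for $k\notin\{0,\dots,N-1\}$ and
$Q(z)=\sum_kq_kz^k$. For all $j\in\mathbb Z$ define
\[
  w_j=\sum_{k\le j}c_{j-k}q_k,\qquad p_j=\rho\sum_{k>j}c_{k-1-j}q_k .
\]
On $|z|=1$ these square-summable sequences have the generating functions $\Phi Q$ and
$\overline{\rho z\Phi}\,Q$. We have $w_j=0$ for $j<0$ and $p_j=0$ for $j\ge N-1$. Exchanging the
order of summation therefore gives
\[
  \sum_{k=0}^{N-1}\ip{q_k}{m_k}=\sum_{j=0}^{N-2}\ip{p_j}{u_j}
  \ge\sum_{j\in\mathbb Z}\big(\ip{p_j}{w_j}-\eta\nm{p_j}\nm{w_j}\big).
\]
By $\nm{p_j}\nm{w_j}\le\frac12(\nm{p_j}^2+\nm{w_j}^2)$, Parseval's identity and $\rho\le1$,
\begin{equation}\label{symbol}
  \sum_{k=0}^{N-1}\ip{q_k}{m_k}\ge\int\big(\re(\rho z\Phi^2)-\eta|\Phi|^2\big)\nm Q^2 .
\end{equation}

\emph{Step 2: a pointwise bound.} For $|z|=1$ write $1-\rho z=se^{i\varphi}$ with
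$|\varphi|<\pi/2$. Then $1/N\le s\le2$ and $s\cos\varphi\ge1/N$. We claim that
\begin{equation}\label{cos}
  \cos(2\beta\varphi)\ge\eta+(1-\eta)\cos\varphi .
\end{equation}
The function $t\mapsto\cos(2\beta\arccos t)$ equals $\eta$ at $t=0$ and $1$ at $t=1$. Its derivative
at $t=\cos\vartheta$ is $2\beta\sin(2\beta\vartheta)/\sin\vartheta$. This is nondecreasing in
$\vartheta\in(0,\pi/2)$, because $2\beta\le1$ and $\vartheta\cot\vartheta$ is decreasing. Hence the
function is concave on $[0,1]$, which proves \eqref{cos}.

Since $\rho z\Phi^2=\Phi^2-(1-\rho z)^\alpha$ and $|1-\rho z|^\alpha\le2$, we obtain
\begin{equation}\label{point}
  \re(\rho z\Phi^2)-\eta|\Phi|^2\ge(1-\eta)|\Phi|^2\cos\varphi-2 .
\end{equation}
Moreover,
\begin{equation}\label{point2}
  |\Phi|^2\cos\varphi=s^{\alpha-2}\,s\cos\varphi\ge\frac{1}{N^{1+\alpha}|1-\rho z|^2}.
\end{equation}

\emph{Step 3: recovering the sum.} Let $t_j=\sum_{k\le j}\rho^{j-k}q_k$. Then
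$q_j=t_j-\rho t_{j-1}$, so that
\[
  \sum_{k=0}^{N-1}q_k=t_{N-1}+(1-\rho)\sum_{j=0}^{N-2}t_j,\qquad
  \int\frac{\nm Q^2}{|1-\rho z|^2}=\sum_{j=0}^{N-2}\nm{t_j}^2+\frac{\nm{t_{N-1}}^2}{1-\rho^2}.
\]
Since $1-\rho^2+(N-1)(1-\rho)^2\le3/N$, the Cauchy--Schwarz inequality gives
\[
  \int\frac{\nm Q^2}{|1-\rho z|^2}\ge\frac N3\Big\|\sum_{k=0}^{N-1}q_k\Big\|^2 .
\]
Combining this with \eqref{symbol}, \eqref{point} and \eqref{point2} proves \eqref{keyineq}.
\end{proof}

\subsection{The algorithm and its convergence analysis}

We apply Lemma~\ref{key} to the weighted proximal residuals $q_k=(k+1)r_k$.

\begin{algorithm}[H]
\caption{Proximal gradient method with fractional momentum}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x^0\in\operatorname{dom}F$, $L$, $\eta$, $N$
\STATE Compute $\rho$ and $c_j$ from \eqref{filter}, and set $\tau=(1-\eta^2)/(8L)$ and $m_0=0$
\FOR{$k=0,\dots,N-1$}
\STATE Set $y^k=\frac{k}{k+2}\,x^k+\frac{2}{k+2}\,(x^0-\tau m_k)$
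\STATE Obtain $(x^{k+1},r_k)$ from a proximal call at $(y^k,\nabla f(y^k),1/L)$
\STATE Set $w_k=\sum_{j=0}^kc_{k-j}(j+1)r_j$
\STATE Obtain $u_k$ from a preconditioner call at $w_k$
\STATE Set $m_{k+1}=\rho\sum_{j=0}^kc_{k-j}u_j$
\ENDFOR
\RETURN $x^N$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{upper}
Let Assumption~\ref{a1} hold. For every choice of admissible preconditioners, the output of
Algorithm~\ref{alg} satisfies
\begin{equation}\label{rate}
  F(x^N)-F^*\le\frac{12}{(1-\eta)(1-\eta^2)}\cdot\frac{L\nm{x^0-x^*}_P^2}{N^{2-\alpha}} .
\end{equation}
If \eqref{qg} holds as well and
\begin{equation}\label{restart}
  N=\Big\lceil\Big(\frac{48\,\kappa}{(1-\eta)(1-\eta^2)}\Big)^{1/(2-\alpha)}\Big\rceil ,
\end{equation}
then $\lceil\log_2(1/\varepsilon)\rceil$ runs, each started at the output of the previous one,
reduce the objective gap by the factor $\varepsilon\in(0,1)$.
\end{theorem}
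\begin{proof}
Take $P=I$. Let $q_k=(k+1)r_k$ and $E_k=\frac{k(k+1)}2(F(x^k)-F^*)$. Apply Lemma~\ref{descent} with
$x=x^k$ and weight $k(k+1)/2$, and with $x=x^*$ and weight $k+1$. The weights add up to
$(k+1)(k+2)/2\ge(k+1)^2/2$. By the definition of $y^k$,
\[
  \frac k2(y^k-x^k)+(y^k-x^*)=x^0-\tau m_k-x^* .
\]
Adding the two inequalities therefore gives
\[
  E_{k+1}-E_k\le\ip{q_k}{x^0-\tau m_k-x^*}-\frac{1-\eta^2}{4L}\nm{q_k}^2 .
\]
The last coefficient equals $2\tau$. Sum over $k$ and apply Lemma~\ref{key}. The terms in
$\nm{q_k}^2$ cancel, and with $G=\sum_kq_k$ we obtain
\[
  E_N\le\ip{G}{x^0-x^*}-\frac{\tau(1-\eta)}{3N^\alpha}\nm G^2
  \le\frac{3N^\alpha\nm{x^0-x^*}^2}{4\tau(1-\eta)}
  =\frac{6LN^\alpha\nm{x^0-x^*}^2}{(1-\eta)(1-\eta^2)} .
\]
Dividing by $N(N+1)/2$ proves \eqref{rate}. Under \eqref{qg} we have
$L\nm{x^0-x^*}^2\le2\kappa(F(x^0)-F^*)$, so a run of length \eqref{restart} at least halves the gap.
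\end{proof}

\subsection{A limited-memory implementation}

As written, Lines 5 and 7 use the entire history. This can be avoided by approximating $\Phi$ with
a sum of geometric filters. For $\beta=1/2$, the same factorization of a running sum and similar
approximations are used in differential privacy \cite{DMP,FHU}.

\begin{proposition}\label{memory}
Let $N\ge2$. The coefficients $c_j$ can be replaced by others for which Algorithm~\ref{alg} stores
$O(\log^2N)$ vectors, performs $O(n\log^2N)$ arithmetic operations per iteration apart from the
calls, and satisfies \eqref{rate} with $24$ in place of $12$. The implied constants depend only
on~$\eta$.
\end{proposition}
\begin{proof}
Let $\epsilon=(1-\eta)/(24N)$, and suppose that a filter $\tilde\Phi$ with real, geometrically
decaying coefficients satisfies $|\tilde\Phi-\Phi|\le\epsilon|\Phi|$ on the unit circle. Step~1 of
Lemma~\ref{key} applies to $\tilde\Phi$. The left side of \eqref{point} changes by at most
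$6\epsilon|\Phi|^2$, which is at most $\frac12(1-\eta)|\Phi|^2\cos\varphi$ because
$\cos\varphi\ge1/(2N)$. Hence \eqref{keyineq} holds with $6$ in place of $3$, and the constant in
\eqref{rate} doubles.

To construct $\tilde\Phi$, put $\zeta=1-\rho z$, so that $\re\zeta>0$ and $1/N\le|\zeta|\le2$. Then
\[
  \zeta^{-\beta}=\int_{-\infty}^\infty\omega(t)\,dt,\qquad
  \omega(t)=\frac{\sin\pi\beta}{\pi}\cdot\frac{e^{(1-\beta)t}}{e^t+\zeta}.
\]
In the strip $|\operatorname{Im}t|<\pi/4$ we have $|e^t+\zeta|\ge(|e^t|+|\zeta|)/3$. Thus $\omega$ is
analytic and decays uniformly there, and its $L^1$ norm on each horizontal line is at most
$M=3|\zeta|^{-\beta}$. For such a function on a strip of half-width $a$, the trapezoidal rule with
step $\delta$ has error at most $2M/(e^{2\pi a/\delta}-1)$ \cite[Theorem~5.1]{TW}. A step of order
$1/\log(1/\epsilon)$ therefore gives relative error $\epsilon/2$.

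For real $t$ we have $|\omega(t)|\le\min\{e^{-\beta t},Ne^{(1-\beta)t}\}$. Discarding the nodes
outside an interval of length $O(\log N)$ thus adds a relative error of at most $\epsilon/2$. The
resulting $\tilde\Phi$ is a linear combination of $O(\log^2N)$ functions $(e^t+1-\rho z)^{-1}$. Each
of them acts on an input sequence $(b_k)$ through the recurrence
$a_k=(\rho a_{k-1}+b_k)/(e^t+1)$, which stores one vector.
\end{proof}

\section{Lower complexity bounds}\label{sec4}

In this section $g=0$, so proximal calls count as preconditioner calls. An \emph{$(N,J)$-method} is
a deterministic method that starts at $x^0=0$, makes at most $N$ gradient calls and at most $J$
preconditioner calls, and returns a point $\hat x$. Its queries and its output are arbitrary, and
need not lie in the span of earlier answers.

\subsection{A Toeplitz family of hard instances}

The idea is to find a triangular matrix that is within relative error $\eta$ of $P^{-1}$. Applying
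it reveals no new coordinate of a tridiagonal quadratic.

Let $e_0,\dots,e_N$ be the standard basis of $\R^{N+1}$ and $V_k=\spn\{e_0,\dots,e_{k-1}\}$. For a
continuous function $\phi$ on the unit circle with $\phi(\bar z)=\overline{\phi(z)}$, let $\T(\phi)$
be the real matrix with entries $\T(\phi)_{ij}=\int\phi\,z^{j-i}$, $0\le i,j\le N$. If $W$ and $W'$
are the polynomials with coefficient vectors $w$ and $w'$, then
\begin{equation}\label{toep}
  \ip{w'}{\T(\phi)w}=\int\phi\,W\,\overline{W'} .
\end{equation}
For $\rho\in(0,1)$, which is now a free parameter, define
\begin{equation}\label{H}
  H^{-1}=\T(|1-\rho z|^{-2})=\Big(\frac{\rho^{|i-j|}}{1-\rho^2}\Big)_{i,j=0}^N,\qquad
  \delta_k=\sum_{j=0}^k\rho^{k-j}e_j .
\end{equation}
Multiplying $e_k-\rho e_{k+1}$ by $H^{-1}$ shows that
\begin{equation}\label{Hd}
  H\delta_k=e_k-\rho e_{k+1}\qquad(0\le k<N).
\end{equation}
Since $\delta_0,\dots,\delta_{k-1}$ span $V_k$, it follows that $HV_k\subseteq V_{k+1}$ for $k\le N$.

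\begin{proposition}\label{template}
Let $\rho\in(0,1)$, and let $b$ and $p$ be continuous functions on the unit circle with
$b(\bar z)=\overline{b(z)}$ and $p(\bar z)=p(z)>0$. Suppose that $\int b\,z^{-j}=0$ for all $j\ge1$,
and that
\begin{equation}\label{bp}
  |b-p|\le\eta p,\qquad\mu\le|1-\rho z|^2p\le L .
\end{equation}
Then for every $(N,J)$-method in dimension $n\ge2N+J+2$ there are a matrix $P$, a quadratic $f$ with
$\mu P\preceq\nabla^2f\preceq LP$ and $x^*\ne0$, and admissible preconditioners such that
\[
  f(\hat x)-f(x^*)\ge\rho^{2N}\big(f(x^0)-f(x^*)\big).
\]
\end{proposition}
\begin{proof}
The matrix $\T(b)$ is upper triangular, so $\T(b)V_k\subseteq V_k$. By \eqref{toep}, \eqref{bp} and
the Cauchy--Schwarz inequality,
\begin{equation}\label{small}
  \mu H^{-1}\preceq\T(p)\preceq LH^{-1},\qquad
  |\ip{w'}{(\T(b)-\T(p))w}|\le\eta\nm{w}_{\T(p)}\nm{w'}_{\T(p)} .
\end{equation}
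For $U=[a_0,\dots,a_N]\in\R^{n\times(N+1)}$ with orthonormal columns, put $\Pi=I-UU^\top$ and
\[
  f(x)=\tfrac12\ip{x}{(UHU^\top+\Pi)x}-\ip{a_0}{x},\qquad
  P^{-1}=U\T(p)U^\top+L\Pi,\qquad B=U\T(b)U^\top+L\Pi .
\]
By \eqref{small}, we have $\mu P\preceq\nabla^2f\preceq LP$ and
$\nm{Bw-P^{-1}w}_P\le\eta\nm w_{P^{-1}}$ for all $w$. We answer a preconditioner call at $w$ with
$Bw$. By Lemma~\ref{house}, every such answer comes from an admissible matrix.

The columns of $U$ are chosen while the method runs. When the $(j+1)$th gradient query arrives, we
choose a unit vector $a_j$ orthogonal to $a_0,\dots,a_{j-1}$ and to all queries so far, including
the current one. The remaining columns, among them $a_N$, are chosen at the end in the same way and
also orthogonal to $\hat x$. Each choice is subject to at most $2N+J+1<n$ linear constraints.

We check that every answer depends only on columns that are already chosen. The $(j+1)$th gradient
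query $x$ satisfies $U^\top x\in V_j$, so $HU^\top x-e_0\in V_{j+1}$. Hence $f(x)$ and $\nabla f(x)$
are determined by $a_0,\dots,a_j$. A preconditioner query $w$ made after exactly $j$ gradient calls
satisfies $U^\top w\in V_j$, so $\T(b)U^\top w\in V_j$. Hence $Bw$ is determined by
$a_0,\dots,a_{j-1}$. The run is therefore a run on the final instance.

The minimizer is $x^*=UH^{-1}e_0$. Thus $f(0)-f(x^*)=\frac1{2(1-\rho^2)}$ and
$\ip{a_N}{x^*}=\rho^N/(1-\rho^2)$. Since $\ip{a_N}{\hat x}=0$, the Cauchy--Schwarz inequality gives
\[
  f(\hat x)-f(x^*)=\frac12\nm{\hat x-x^*}_{\nabla^2f}^2
  \ge\frac{\ip{a_N}{\hat x-x^*}^2}{2(H^{-1})_{NN}}=\frac{\rho^{2N}}{2(1-\rho^2)} .\qedhere
\]
\end{proof}

\subsection{Optimality of the exponent}

\begin{theorem}\label{lower}
Consider an $(N,J)$-method in dimension $n\ge2N+J+2$, with $N\ge1$.
\begin{enumerate}
\item[(i)] Let $0<\mu<L$ and $\nu=\kappa^{1/(2-\alpha)}$. There are a matrix $P$, a quadratic $f$
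with $\mu P\preceq\nabla^2f\preceq LP$ and $x^*\ne x^0$, and admissible preconditioners such that
\[
  f(\hat x)-f(x^*)\ge\Big(\frac{\nu-1}{\nu+1}\Big)^{2N}\big(f(x^0)-f(x^*)\big).
\]
\item[(ii)] Let $L,R>0$. There are a matrix $P$, a convex quadratic $f$ with $\nabla^2f\preceq LP$
and $\nm{x^0-x^*}_P=R$, and admissible preconditioners such that
\[
  f(\hat x)-f(x^*)\ge\frac{LR^2}{2e^2(2N+1)^{2-\alpha}} .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Let $\rho=(\nu-1)/(\nu+1)$, $\vartheta=\pi\alpha/2$ and $C=L(1+\rho)^{\alpha-2}$, and take
\[
  p(z)=C|1-\rho z|^{-\alpha},\qquad b(z)=C\cos\vartheta\,(1-\rho/z)^{-\alpha}.
\]
The function $b$ is a power series in $1/z$. On the unit circle $b/p=\cos\vartheta\,e^{i\varphi}$ with
$|\varphi|\le\vartheta$, so
\[
  |b/p-1|^2=1+\cos^2\vartheta-2\cos\vartheta\cos\varphi\le\sin^2\vartheta=\eta^2 .
\]
Moreover, $|1-\rho z|^2p=C|1-\rho z|^{2-\alpha}$ lies between $L\nu^{\alpha-2}=\mu$ and $L$.
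Proposition~\ref{template} applies.

(ii) Use (i) with $\mu=L(2N+1)^{\alpha-2}$. Then $\rho=N/(N+1)$ and $\rho^{2N}\ge e^{-2}$. In the
construction, $\nm{x^*}_P$ does not depend on $U$, so the linear term of $f$ can be scaled in
advance to make $\nm{x^*}_P=R$. Finally, $f(0)-f(x^*)\ge\mu R^2/2$.
\end{proof}

\begin{corollary}\label{cor}
Consider deterministic methods whose numbers of calls are bounded independently of the dimension.
Let $\kappa\ge4$ and $\varepsilon\in(0,1/2]$. For fixed $\eta\in[0,1)$, the optimal number of
gradient calls for reducing the gap by the factor $\varepsilon$, under Assumption~\ref{a1} and
\eqref{qg}, is
\[
  \Theta\big(\kappa^{1/(2-\alpha)}\log(1/\varepsilon)\big).
\]
If $\eta$ depends on $\kappa$ and $\kappa\to\infty$, then $O(\sqrt\kappa\log(1/\varepsilon))$ gradient
calls suffice if and only if $\eta=O(1/\log\kappa)$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{upper}. Since $\nu\ge2$ and
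$\log\frac{\nu+1}{\nu-1}\le\frac2{\nu-1}$, Theorem~\ref{lower}(i) gives
$N\ge\frac\nu8\log(1/\varepsilon)$ for every $\eta$. The last claim follows from
$\nu=\sqrt\kappa\,\kappa^{\alpha/(4-2\alpha)}$ and $2\eta/\pi\le\alpha\le\eta$, because the constants
in Theorem~\ref{upper} are bounded for $\eta\le1/2$.
\end{proof}

\section{Quadratic problems}\label{sec5}

Throughout this section $g=0$, $f$ is quadratic with $\mu P\preceq\nabla^2f\preceq LP$, and
\[
  v_k=-P_k^{-1}\nabla f(x^k)
\]
denotes the preconditioned gradient direction.

\subsection{The exact optimal rate}\label{sec51}

Assume that $\kappa>1$ or $\eta>0$, and define
\[
  \Omega=\bigcup_{\mu\le\lambda\le L}\{\zeta\in\mathbb C:|\zeta-\lambda|\le\eta\lambda\}.
\]
This is the convex hull of the two discs with $\lambda=\mu$ and $\lambda=L$, and it does not contain
$0$. Let $\Psi$ be the conformal map of $\{|z|>1\}$ onto $\mathbb C\setminus\Omega$ with
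$\Psi(z)=-az+O(1)$ at infinity, where $a>0$. By symmetry, $\Psi(\bar z)=\overline{\Psi(z)}$, and
$\Psi$ maps $(1,\infty)$ onto $(-\infty,(1-\eta)\mu)$. We define $\rho_*\in(0,1)$ by
\[
  \Psi(1/\rho_*)=0 .
\]
Equivalently, $-\log\rho_*$ is the value at $0$ of the Green function of $\mathbb C\setminus\Omega$
with pole at infinity.

Put $\tilde\Psi(z)=\Psi(1/(\rho_*z))$. The function $z\tilde\Psi(z)$ is analytic in $|z|<1/\rho_*$,
and its only zero there is a simple zero at $z=1$. Hence
\[
  \Gamma(z)=\frac{z-1}{z\tilde\Psi(z)}=\sum_{j\ge0}\gamma_jz^j
\]
is analytic and has no zeros in this disc, and its coefficients are real. We consider the iteration
\begin{equation}\label{semi}
  x^{k+1}=x^k+\sum_{j=0}^k\gamma_{k-j}v_j ,
\end{equation}
which makes one gradient call and one preconditioner call per step. It is the classical
semi-iterative method for a fixed matrix with spectrum in $\Omega$ \cite{ENV}. We show that it keeps
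its rate under arbitrary admissible variation, and that no deterministic method is faster.

\begin{theorem}\label{exact}
\begin{enumerate}
\item[(i)] For every $\rho\in(\rho_*,1)$ there is a constant $C$, depending only on $\mu$, $L$, $\eta$
and $\rho$, such that for all admissible preconditioners the iterates \eqref{semi} satisfy
\[
  f(x^k)-f(x^*)\le C\rho^{2k}\big(f(x^0)-f(x^*)\big)\qquad(k\ge0).
\]
\item[(ii)] For every $(N,J)$-method in dimension $n\ge2N+J+2$ there are an instance with
$x^*\ne x^0$ and admissible preconditioners such that
\[
  f(\hat x)-f(x^*)\ge\rho_*^{2N}\big(f(x^0)-f(x^*)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Take $P=I$ and $x^*=0$, and let $S=\nabla^2f$. Then $-v_k=Sx^k+\xi_k$ with
$\nm{\xi_k}\le\eta\nm{Sx^k}$. For the formal power series $X=\sum_kx^kz^k$ and
$\Xi=\sum_k\xi_kz^k$, the iteration \eqref{semi} reads
\[
  \big((1-z)I+z\Gamma S\big)X=x^0-z\Gamma\,\Xi .
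\]
Let $\lambda\in[\mu,L]$. The function $1-z+z\Gamma\lambda$ equals $1$ at $z=0$. For
$0<|z|<1/\rho_*$ it equals $z\Gamma(\lambda-\tilde\Psi)$, which is nonzero. So
$M(z)=S((1-z)I+z\Gamma S)^{-1}$ is analytic in $|z|<1/\rho_*$, and
\[
  SX=Mx^0-z\Gamma M\,\Xi .
\]
Define
\[
  C_1=\max\frac{\lambda}{|1-z+z\Gamma(z)\lambda|},\qquad
  C_2=\max\frac{\lambda}{|\lambda-\tilde\Psi(z)|},
\]
where the maxima are over $\lambda\in[\mu,L]$ and $|z|=1/\rho$. Since $S$ is symmetric, $\nm M\le C_1$
and $\nm{z\Gamma M}\le C_2$ on this circle. Since $\tilde\Psi(z)\notin\Omega$, we have
$|\lambda-\tilde\Psi(z)|>\eta\lambda$, and compactness gives $\eta C_2<1$.

Truncating $\Xi$ after degree $K$ does not change the coefficients of $SX$ up to degree $K$. Put
$Y_K^2=\sum_{k\le K}\rho^{-2k}\nm{Sx^k}^2$. Parseval's identity on $|z|=1/\rho$ yields
\[
  Y_K\le C_1\nm{x^0}+C_2\Big(\sum_{k\le K}\rho^{-2k}\nm{\xi_k}^2\Big)^{1/2}
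  \le C_1\nm{x^0}+\eta C_2Y_K .
\]
Hence $\nm{Sx^k}\le C_1\rho^k\nm{x^0}/(1-\eta C_2)$ for all $k$. This proves (i) with
$C=C_1^2/(\mu^2(1-\eta C_2)^2)$.

(ii) The boundary of $\Omega$ is a Jordan curve or a segment, so $\Psi$ extends continuously to the
unit circle and maps it into $\Omega$ \cite[Theorem~2.1]{Po}. Define
\[
  b(z)=\frac{\Psi(z)}{(1-\rho_*z)(1-\rho_*/z)}\qquad(|z|\ge1).
\]
The singularities at $1/\rho_*$ and at infinity are removable. Hence $\int b\,z^{-j}=0$ for $j\ge1$.
For $|z|=1$, let $\lambda(z)$ be the point of $[\mu,L]$ nearest to $\re\Psi(z)/(1-\eta^2)$. It
minimizes $|\Psi(z)-\lambda|^2-\eta^2\lambda^2$ over $[\mu,L]$, and the minimum is nonpositive because
$\Psi(z)\in\Omega$. Thus $p=\lambda/|1-\rho_*z|^2$ is continuous and symmetric, and $b$ and $p$
satisfy \eqref{bp} with $\rho=\rho_*$. Proposition~\ref{template} completes the proof.
\end{proof}

\begin{remark}
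For $\eta=0$ we have $\rho_*=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, and \eqref{semi} is the heavy-ball
method. For $\kappa=1$ we have $\Psi(z)=\mu(1-\eta z)$ and $\rho_*=\eta$, which is the steepest
descent factor of \cite{KL}. For fixed $\eta$, comparing Theorem~\ref{exact} with
Theorems~\ref{upper} and \ref{lower} gives $1-\rho_*=\Theta(\kappa^{-1/(2-\alpha)})$ as
$\kappa\to\infty$.
\end{remark}

\subsection{Conjugate momentum is suboptimal}

Let $d_k=x^{k+1}-x^k$ and $d_{-1}=0$. We consider the subspace methods
\begin{equation}\label{sub}
  x^{k+1}=\operatorname*{arg\,min}_{x\in x^k+\mathcal L_k}f(x),\qquad
  \spn\{v_k,d_{k-1}\}\subseteq\mathcal L_k\subseteq\spn\{v_0,\dots,v_k\}.
\end{equation}
The smallest choice is the subspace of \cite{CY,YS}. The class also contains flexible conjugate
gradients with any positive truncation length and with full memory \cite{AV,GY,No}.

\begin{theorem}\label{fcg}
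Let $\eta\in(0,1)$, $\kappa\ge1$ and $N\ge1$. There are a quadratic on $\R^{N+1}$ with condition number
at most $\kappa$ relative to some $P$, a point $x^0\ne x^*$ and admissible preconditioners for which
every method \eqref{sub} satisfies
\[
  f(x^k)-f(x^*)=\rho^{2k}\big(f(x^0)-f(x^*)\big)\quad(0\le k\le N),\qquad\text{where}\quad
  1-\rho^2\le\frac4{\eta^2\kappa}.
\]
In particular, if $\eta^2\kappa\ge8$, these methods need at least
$\frac18\eta^2\kappa\log(1/\varepsilon)$ iterations in the worst case.
\end{theorem}
\begin{proof}
Let $\sigma=(\sqrt\kappa-1)/(\sqrt\kappa+1)$. By continuity there is $\rho\in(\sigma,1)$ with
\begin{equation}\label{rhoF}
  (1-\eta^2)(\rho-\sigma)^2=\eta^2(1-\rho^2).
\end{equation}
It satisfies $1-\rho^2\le(1-\sigma)^2/\eta^2\le4/(\eta^2\kappa)$. With $H$ and $\delta_k$ as in
\eqref{H}, and $\delta_{-1}=0$, take $x^0=0$ and
\[
  f(x)=\tfrac12\ip{x}{Hx}-\ip{e_0}{x},\qquad P^{-1}=\T(|h|^2),\qquad
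  h(z)=\frac{1-\sigma z}{1-\rho z}=1+\frac{(\rho-\sigma)z}{1-\rho z}.
\]
By \eqref{toep}, $(1-\sigma)^2P\preceq H\preceq(1+\sigma)^2P$, so the condition number is at most
$\kappa$.

We first show that
\[
  \T(\bar h)e_k=e_k+(\rho-\sigma)\delta_{k-1}
\]
is an admissible answer to a preconditioner call at $e_k$. Let
$\chi^2=\int|h-1|^2=(\rho-\sigma)^2/(1-\rho^2)$. For every $w'$,
\[
  \big|\ip{w'}{(P^{-1}-\T(\bar h))e_k}\big|=\Big|\int(h-1)z^k\,\overline{hW'}\Big|
  \le\chi\nm{w'}_{P^{-1}} .
\]
Also $\nm{e_k}_{P^{-1}}^2=\int|h|^2=1+\chi^2$, and \eqref{rhoF} says that $\chi^2=\eta^2(1+\chi^2)$.
Hence $\nm{\T(\bar h)e_k-P^{-1}e_k}_P\le\eta\nm{e_k}_{P^{-1}}$. By Lemma~\ref{house} there is an
admissible $P_k$ with $P_k^{-1}e_k=\T(\bar h)e_k$.

Now put $\bar x^k=\sum_{j<k}\rho^j\delta_j$. By \eqref{Hd}, $\nabla f(\bar x^k)=-\rho^ke_k$ for
$k\le N$, so $\bar x^k$ minimizes $f$ over $V_k$. Suppose that $x^j=\bar x^j$ for all $j\le k$, where
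$k<N$. Then $v_k=\rho^k(e_k+(\rho-\sigma)\delta_{k-1})$. Since $\delta_k=e_k+\rho\delta_{k-1}$,
\[
  \bar x^{k+1}-\bar x^k=\rho^k\delta_k=v_k+\sigma\rho\,d_{k-1}\in\mathcal L_k\subseteq V_{k+1}.
\]
It follows that $x^{k+1}=\bar x^{k+1}$. By induction,
$f(x^k)-f(x^*)=\frac12\nm{\rho^ke_k}_{H^{-1}}^2=\rho^{2k}/(2(1-\rho^2))$ for $k\le N$. The last claim
follows from $-\log(1-t)\le2t$ for $0\le t\le1/2$.
\end{proof}

\begin{remark}
Theorem~\ref{fcg} also covers Algorithm~1 of \cite{CY}, provided that its curvature safeguards
enclose the spectrum of $H$ and its Armijo parameter is at most $1/2$. For $g=0$ and quadratic $f$,
its finite differences are exact, and each step with $k\ge1$ minimizes $f$ over
$x^k+\spn\{v_k,d_{k-1}\}$. Its first step is $v_0$, which on the instance above equals
$\bar x^1-\bar x^0$.
\end{remark}

\section{Conclusions}\label{sec6}

When each preconditioner can be used once and is known only through \eqref{adm}, the deterministic
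complexity of strongly convex composite minimization in high dimension is of order
$\kappa^{1/(2-\alpha)}\log(1/\varepsilon)$, with $\alpha=\frac2\pi\arcsin\eta$. Fractional momentum
attains this order. Minimizing over the preconditioned gradient directions does not, even on
quadratics and with unlimited memory.

All results here are worst-case bounds in exact arithmetic, and we report no numerical experiments.
The following questions remain open.
\begin{itemize}
\item Our lower bounds concern deterministic methods. We do not know whether randomization changes
the exponent.
\item For nonquadratic problems, the constants in the upper and lower bounds do not match as
$\eta\to1$.
\item Algorithm~\ref{alg} uses $L$ and $\eta$, and its restarted form uses $\mu$. It would be useful
to attain the same rates without these parameters, and to know how few stored vectors suffice.
\end{itemize}

\end{document}
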